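# Hidden Markov Mixture Autoregressive Models: Instability and the Memory of Forecasts

Claude

*Autonomous unpublished manuscript*

**Abstract.** The forecasts of a hidden Markov mixture autoregressive model depend on the whole observed past. This paper asks how strongly they depend on the remote past, and whether the answer is related to the stability of the process. Write $e^{-L_n}$ for the influence of the initial weights after $n$ observations. With no stability assumption, we show that $L_n$ equals, up to $O(n)$, the value of a shortest path problem on pairs of regimes. We deduce, for any number of regimes and lags, that the influence decays exponentially if the model is second-order stable, and faster than every exponential if it is not. For a strictly stationary model with tail index $\kappa<2$, the ratio $L_n/n^{2/\kappa}$ has a positive stable limit law. On the boundary of second-order stability, $L_n$ is of order $n\log n$. All results hold under explicit generic conditions on the parameters.

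## 1 Introduction

Time series with bursts are often described by letting a latent variable choose among several autoregressions. In the mixture autoregressive (MAR) model of Wong and Li [20] the choices are independent. In Markov switching models [13] they form a Markov chain.

Alizadeh and Rezakhah [1] studied the second construction under the name hidden Markov mixture autoregressive (HM-MAR) model, and they stressed two of its features. The forecasts use all past observations, through a forward recursion for the mixture weights. Also, the process can have a stable second moment although some components are explosive. They treated these features separately. We ask whether the second determines how much of the past matters in the first.

The dependence of the weights on their initial value is studied in the theory of filter stability. Exponential upper bounds were proved for hidden Markov models in [3, 16], and for switching autoregressions and pairwise Markov models in [9, 14, 17]. These bounds do not distinguish finite from infinite variance.

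Lower bounds are scarcer. Atar and Zeitouni [3] related the rate to a gap between Lyapunov exponents by means of exterior products. They obtained small-noise bounds on both sides, which agree for two states. Chigansky [6] treated slowly switching chains when the Kullback–Leibler divergences between states are finite. Collet and Leonardi [7] showed, for finite alphabets, that the Lyapunov gap is attained. In these works the logarithm of the error is of order $n$.

In this paper we show that the order $n$ holds exactly on the region of second-order stability. Beyond that region, large observations identify the regime so sharply that the forecasts forget faster than any exponential, and we determine the new rates and their limit laws. For two regimes the threshold follows readily from a determinant identity, as in [6]. With more regimes the error is a sum of exponentially many terms of both signs. Our main step is to prove that the largest term gives the size of this sum up to a factor $e^{O(n)}$, however large the observations are. This also yields the exact small-noise constant in the discrete-time problem of [3], for an invertible transition matrix and generic observation levels.

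Section 2 fixes the model. Section 3 contains the results and their proofs. Section 4 gives examples, and Section 5 discusses the scope of the results.

## 2 Hidden Markov Mixture Autoregressive Model

Let $\{Z_t\}_{t\in\mathbb Z}$ be a stationary Markov chain on $\{1,\dots,K\}$, $K\ge2$, with irreducible aperiodic transition matrix $P=(\pi_{ij})$ and invariant law $(\alpha_1,\dots,\alpha_K)$. Let $\{\varepsilon_t\}$ be independent standard normal variables, independent of the chain. Put $X_t=(Y_t,\dots,Y_{t-p+1})^\top$ and $\mathbf a_h=(a_{1,h},\dots,a_{p,h})$. The HM-MAR$(K,p)$ model is
$$Y_t=\mu_{Z_t,t}+\sigma_{Z_t}\varepsilon_t,\qquad \mu_{h,t}=a_{0,h}+\mathbf a_hX_{t-1},\qquad \sigma_h>0. \tag{1}$$

Given initial weights $\rho$, the forward recursion for row vectors is
$$u_1=\rho,\qquad u_{t+1}=u_tG_tP,\qquad \alpha^{(t)}=u_t/|u_t|_1, \tag{2}$$
where $G_t$ is diagonal with entries $g_h(t)=\sigma_h^{-1}\exp\{-(Y_t-\mu_{h,t})^2/2\sigma_h^2\}$. (In [1] the recursion is printed with the normal distribution function. Bayes' formula requires the density.) The point forecast is $\hat Y_t=\sum_h\alpha^{(t)}_h\mu_{h,t}$.

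Let $\tilde u_t,\tilde\alpha^{(t)},\tilde Y_t$ be computed from the same data and other initial weights $\tilde\rho$. We study
$$D_n=|\alpha^{(n+1)}-\tilde\alpha^{(n+1)}|_1,\qquad D_n^*=|\hat Y_{n+1}-\tilde Y_{n+1}|,\qquad L_n=-\log D_n,\qquad L_n^*=-\log D_n^*.$$

We assume that $X_0$ has a density and that $\rho,\tilde\rho$ have positive entries. The triple $(X_0,\rho,\tilde\rho)$ may be random, provided that, given $Z_0$, it is independent of $(Z_t,\varepsilon_t)_{t\ge1}$. In a stationary model, $\rho$ may therefore be the exact weights given the infinite past. Then $D_n$ is the error caused by running (2) over the last $n$ observations only.

Let $\mathcal G_t$ be generated by this triple, $Z_0,\dots,Z_t$ and $\varepsilon_1,\dots,\varepsilon_t$. Let $\mathcal H_t=\mathcal G_t\vee\sigma(Z_u:u\ge0)$. Subscripts $h$ and $x$ on $\mathbb P$ and $\mathbb E$ mean that $Z_0=h$ and $X_0=x$.

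Let $A_h$ be the companion matrix with first row $\mathbf a_h$. Put $\Pi_{u,t}=A_{Z_t}\cdots A_{Z_{u+1}}$ and $\Pi_t=\Pi_{0,t}$, and define
$$r(s)=\lim_{k\to\infty}\big(\max_h\mathbb E_h\|\Pi_k\|^s\big)^{1/k},\qquad r=r(2),\qquad \gamma=\lim_{k\to\infty} k^{-1}\log\|\Pi_k\|\quad\text{a.s.}$$
By submultiplicativity, the first limit is also an infimum. The model is *second-order stable* if $r<1$, and it has a strictly stationary solution if $\gamma<0$ (see [10]). For $p=1$, $r$ is the spectral radius of the matrix $P\boldsymbol\phi_1^2$ of [1], where $\boldsymbol\phi_1=\mathrm{diag}(a_{1,h})$.

**Definition 2.1.** A *pair* is a set $e=\{i<j\}$ of two regimes. For pairs $e=\{i<j\}$ and $f=\{k<l\}$, let $\pi(e,f)=\pi_{ik}\pi_{jl}-\pi_{il}\pi_{jk}$. The *pair graph* has an edge $e\to f$ when $\pi(e,f)\ne0$. A *walk* is a sequence of pairs joined by edges.

Throughout the paper we assume:

**(A)** The vectors $\sum_{h\in e}\sigma_h^{-2}(1,a_{0,h},\mathbf a_h)$ are different for different pairs $e$.

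This holds outside a proper algebraic set of parameters. For $K\le3$ it holds whenever the regimes are distinct.

The letters $c,C$ denote positive constants that may change from line to line. For random sequences, $O(b_n)$ means almost surely at most $Cb_n$ in absolute value for all large $n$, with $C$ depending only on the parameters.

## 3 Statistical Properties of the Forecasts

We first express $L_n$ as the value of a dynamic program. We then relate this value to second-order stability, and finally derive its limit laws.

### 3.1 Forecasting

For a polynomial $U$, let $\|U\|$ be its largest absolute coefficient. The first lemma is in the spirit of the Turán–Nazarov inequality [18]. What matters here is that it allows quadratic exponents and needs no upper bound on any coefficient.

**Lemma 3.1.** *For all $N,d$ there are $b,C>0$ with the following property. Let $f_i=R_ie^{Q_i}$, $1\le i\le N$, where each $R_i$ is a quotient of real polynomials of degree at most $d$, and each $Q_i$ is a real polynomial of degree at most two. Suppose that $\|Q_i'-Q_j'\|\ge\delta$ for $i\ne j$, where $0<\delta\le1$. Then, for a standard normal $\varepsilon$ and $0<\eta\le1$,*
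$$\mathbb P\Big(\Big|\sum_if_i(\varepsilon)\Big|<\eta\max_i|f_i(\varepsilon)|\Big)\le C\delta^{-C}\eta^b .$$

*Proof.* We use three facts, with constants depending only on the degrees and on $N$.

(a) A nonzero polynomial $U$ satisfies $\mathbb P(|U(\varepsilon)|\le\eta\|U\|)\le C\eta^b$.

Write $U=u\prod_k(x-z_k)$, so that $\|U\|\le|u|\prod_k(1+|z_k|)$. It suffices to show that $\mathbb P(|\varepsilon-z|\le\eta(1+|z|))\le C\eta$ for complex $z$ and $\eta\le1/2$. This event confines $\varepsilon$ to an interval of length at most $2\eta(1+|z|)$. On that interval $1+|z|\le2(1+|\varepsilon|)$, so the normal density is at most $C/(1+|z|)$.

(b) If $R=A/B\not\equiv0$, $\deg Q\le2$ and $\|Q'\|\ge\delta$, then $\mathbb P(|(R'/R+Q')(\varepsilon)|\le\eta)\le C\delta^{-C}\eta^b$.

Normalize $\|A\|=\|B\|=1$, and write $R'/R+Q'=U/(AB)$ with $U=A'B-AB'+Q'AB$. Comparing degrees shows that $U\neq0$. Also $\|U\|\to\infty$ uniformly as $\|Q'\|\to\infty$. By compactness, $\|U\|\ge c$ when $\|Q'\|\ge1$. Applying this after the substitution $x\mapsto x/\delta$ gives $\|U\|\ge c\delta^{2d+2}$ in general. The event in (b) implies $|U(\varepsilon)|\le\eta^{1/2}$ or $|(AB)(\varepsilon)|\ge\eta^{-1/2}$. Now use (a) and Markov's inequality.

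(c) A sum of at most $N$ terms $R_ie^{Q_i}$ either vanishes identically or has at most $C$ real zeros.

Clear denominators, divide by one exponential, and differentiate until its polynomial coefficient disappears. Rolle's theorem and induction on the number of terms give the claim.

We now prove the lemma by induction on $N$, for all $d$ at once. The case $N=1$ is trivial. Discard terms that vanish identically, and assume $\eta\le1/2$. By a union bound, it suffices to treat the event on which $f_1$ is a largest term.

Put $F_i=f_i/f_1$ and $F=1+\sum_{i\ge2}F_i$. On this event, $|F(\varepsilon)|<\eta$ and $\max_{i\ge2}|F_i(\varepsilon)|\ge1/(2N)$. Apply (b) to each $F_i$, and apply the induction hypothesis to $F'=\sum_{i\ge2}F_i'$. Outside an event of probability $C\delta^{-C}\eta^b$, we get
$$|F'(\varepsilon)|\ge\eta^{1/4}\max_{i\ge2}|F_i'(\varepsilon)|\ge\eta^{1/2}\max_{i\ge2}|F_i(\varepsilon)|\ge\eta^{1/2}/(2N).$$

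Let $I=\{x:|F(x)|<\eta,\ |F'(x)|\ge\eta^{1/2}/(2N)\}$. If $F$ is constant, $I$ is empty. Otherwise $F$ takes each value at most $C$ times by (c), so $\int_I|F'|\le2C\eta$. Thus $I$ has Lebesgue measure at most $C\eta^{1/2}$. ∎

For $e=\{i<j\}$, put
$$w_t(e)=u_t(i)\tilde u_t(j)-u_t(j)\tilde u_t(i),\qquad v_e(x)=\sum_h(\pi_{ih}-\pi_{jh})(a_{0,h}+\mathbf a_hx).$$

**Definition 3.1.** Let
$$T_n=\min\sum_{t=1}^n\sum_{h\in e_t}\frac{(Y_t-\mu_{h,t})^2}{2\sigma_h^2}, \tag{3}$$
where the minimum is over walks $(e_1,\dots,e_n)$ such that $w_1(e_1)\ne0$ and $e_n$ has a successor in the pair graph. Define $T_n^*$ in the same way, with the last condition replaced by $v_{e_n}\not\equiv0$. An empty minimum is $+\infty$.

Thus $T_n$ is the least cost of explaining the data twice, by two regime sequences that disagree at every time.

**Theorem 3.1.** *Let $p\ge0$. Almost surely, $D_n=0$ if and only if $T_n=\infty$, and for all large $n$,*
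$$e^{-T_n-Cn}\le D_n\le e^{-T_n+Cn}.$$
*The same holds for $D_n^*$ and $T_n^*$. No stability assumption is needed.*

*Proof.* Write $g_e=g_ig_j$ for $e=\{i<j\}$. As in [3], we use the exterior product of the two recursions. The Cauchy–Binet formula gives
$$w_{t+1}(f)=\sum_ew_t(e)g_e(t)\pi(e,f). \tag{4}$$

For probability vectors $\beta,\tilde\beta$ and any vector $y$,
$$\sum_i(\beta_i-\tilde\beta_i)y_i=\sum_{i<j}(\beta_i\tilde\beta_j-\beta_j\tilde\beta_i)(y_i-y_j),\qquad |\beta_i\tilde\beta_j-\beta_j\tilde\beta_i|\le|\beta-\tilde\beta|_1.$$
Apply this to the normalizations of $u_{n+1},\tilde u_{n+1}$, and then to those of $u_nG_n,\tilde u_nG_n$. With $\Omega_n=|u_{n+1}|_1|\tilde u_{n+1}|_1$, we obtain
$$\max_f|w_{n+1}(f)|\le\Omega_nD_n\le K^2\max_f|w_{n+1}(f)|,\qquad \Omega_nD_n^*=\Big|\sum_ew_n(e)g_e(n)v_e(X_n)\Big|. \tag{5}$$

The $g_h$ are bounded, so $|u_{n+1}|_1\le C^n$. Keeping only the true regime path gives $|u_{n+1}|_1\ge\rho_{Z_1}c^n\exp(-\frac12\sum_{t\le n}\varepsilon_t^2)$. The same bounds hold for $\tilde u$. Hence $\log\Omega_n=O(n)$.

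It remains to control cancellation in (4) and (5). We use the following consequence of the martingale strong law: adapted variables with uniformly bounded conditional second moments have partial sums $O(n)$.

Let $\lambda$ be a nonconstant affine function. Then $\lambda(X_t)$ is a nonzero multiple of some $Y_{t-k}$, $0\le k<p$, plus a function of earlier observations. For $t\ge p$ it is normal given $\mathcal H_{t-k-1}$, with variance bounded below. For $t<p$ it is nonzero almost surely, because $X_t$ has a density. Therefore every affine $\lambda\not\equiv0$ satisfies
$$\sum_{t=0}^n\log^+\frac1{|\lambda(X_t)|}=O(n). \tag{6}$$

Given $\mathcal H_{t-1}$, the variable $\log g_e(t)$ is a quadratic polynomial $Q_e$ in $\varepsilon_t$. Up to an additive term not involving $\varepsilon_t$, it equals
$$-\tfrac12Y_t^2\sum_{h\in e}\sigma_h^{-2}+Y_t\sum_{h\in e}\sigma_h^{-2}\mu_{h,t}.$$
Let $e\ne f$. If their coefficients of $Y_t^2$ differ, then $\|Q_e'-Q_f'\|\ge c$. Otherwise $Q_e'-Q_f'=\sigma_{Z_t}\lambda(X_{t-1})$, where $\lambda$ is affine and $\lambda\not\equiv0$ by (A). Put $\delta_t=1\wedge\min_{e\ne f}\|Q_e'-Q_f'\|$. By (6), $\sum_{t\le n}\log(1/\delta_t)=O(n)$.

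Consider the sums in (4), together with $\sum_ew_t(e)g_e(t)v_e(X_t)$. Let $\xi_t\ge0$ be the least number such that each of these sums has absolute value at least $e^{-\xi_t}$ times that of its largest term. The coefficients $w_t(e)$ are $\mathcal H_{t-1}$-measurable, and $v_e(X_t)$ is affine in $\varepsilon_t$. Lemma 3.1 gives
$$\mathbb P(\xi_t>y\mid\mathcal H_{t-1})\le C\delta_t^{-C}e^{-by}.$$
So $(\xi_t-(C/b)\log(1/\delta_t))^+$ has bounded conditional second moments, and $\sum_{t\le n}\xi_t=O(n)$.

Let $W_t(f)$ be the maximum of $|w_1(e_1)|\prod_{u<t}g_{e_u}(u)|\pi(e_u,e_{u+1})|$ over all sequences of pairs ending at $e_t=f$. Induction in (4) yields
$$e^{-\xi_1-\dots-\xi_{t-1}}W_t(f)\le|w_t(f)|\le K^{2t}W_t(f).$$
The nonzero minors of $P$ and the $\sigma_h$ take finitely many values. If $v_e\not\equiv0$, then $\log|v_e(X_n)|=O(n)$, by (6) and the bound $|X_n|\le C^n(|X_0|+\sum_{t\le n}(1+|\varepsilon_t|))$. Substitution in (5) proves the theorem. ∎

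**Remark 3.1.** If the pair graph has no cycle, then $D_n=0$ for $n\ge\binom K2$. The MAR model, whose pair graph has no edges, is the extreme case. If the graph has a cycle and the ratios $\rho_i/\tilde\rho_i$ are distinct, then almost surely $D_n>0$ for every $n$. So, under (A), the weights have infinite memory exactly when the pair graph has a cycle.

**Lemma 3.2.** *If $P$ is invertible, there is an integer $q$ such that $P^q>0$ and any two pairs are joined by a walk with exactly $q$ edges.*

*Proof.* The matrix $\wedge^2P=(\pi(e,f))$ is invertible, so every pair has a successor. Suppose that the pair graph is not primitive. Then, for some $d$, a nonempty proper set $\mathcal S$ of pairs is closed under walks with $d$ edges.

Choose a power $Q$ of $P^d$ with positive entries. The space of row vectors supported on $\mathcal S$ is invariant under $\wedge^2Q$, under its inverse, and under diagonal matrices. Let $E_{ii}$ be a diagonal matrix unit. The space is then invariant under $\wedge^2U$, where $U=Q^{-1}(I+E_{ii})Q$.

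Take $\{k,j\}\in\mathcal S$ and $l\notin\{k,j\}$. The minor of $U$ with rows $k,j$ and columns $l,j$ equals $(Q^{-1})_{ki}Q_{il}$. This is nonzero for some $i$, so $\{l,j\}\in\mathcal S$. It follows that $\mathcal S$ contains every pair, a contradiction. ∎

From now on we also assume:

**(B)** $P$ is invertible, $\rho\ne\tilde\rho$ almost surely, and the vectors $(a_{0,h},\mathbf a_h)$ are not all equal.

The first and last parts of (B) ensure that some $v_e$ is not identically zero.

**Remark 3.2.** Take $p=0$ and $\sigma_h=\sigma$, and let $\iota(\sigma)=\lim_n L_n/n$. Atar and Zeitouni [3] proved that
$$\liminf_{\sigma\to0}\sigma^2\iota(\sigma)\ge\tau_0:=\tfrac12\sum_i\alpha_i\min_{j\ne i}(a_{0,i}-a_{0,j})^2 .$$
In the proof of Theorem 3.1, the factors $\sigma^{-1}$ cancel in $D_n$, and $\delta_t=1$ for small $\sigma$. The constant $C$ is therefore independent of small $\sigma$. Lemma 3.2 removes the end conditions in (3), and deleting the noise changes $\sigma\sqrt{T_n}$ by $O(\sigma\sqrt n)$. Hence, under (A) and (B),
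$$\lim_{\sigma\to0}\sigma^2\iota(\sigma)=\lim_{n\to\infty}\frac1{2n}\min_{\text{walks}}\sum_{t=1}^n\sum_{h\in e_t}(a_{0,Z_t}-a_{0,h})^2 .$$
The right side exists and is constant by Kingman's theorem.

This constant equals $\tau_0$ if no $2\times2$ minor of $P$ vanishes, but it can be larger. Take $K=4$, $\pi_{ij}=\frac18+\frac12\mathbf 1_{i=j}$, and levels $0,1,10,12$. The unique cheapest pairs for regimes 1 and 3 are $\{1,2\}$ and $\{3,4\}$. They are not adjacent, so every transition from 1 to 3 forces an extra cost.

### 3.2 Stability

From now on $p\ge1$. The part of (3) that matters for large observations is
$$S_{m,n}=\min_{\text{walks }(e_m,\dots,e_n)}\ \sum_{t=m}^n\sum_{h\in e_t}\frac{\big((\mathbf a_{Z_t}-\mathbf a_h)X_{t-1}\big)^2}{2\sigma_h^2}.$$
Put $S_{m,n}=0$ for $m>n$, and $S_n=S_{1,n}$. Let $S_n^*$ be the minimum defining $S_n$, restricted to walks with $v_{e_n}\not\equiv0$.

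**Lemma 3.3.**

i. *$0\le S_{m,n}-S_{m+1,n}\le C|X_{m-1}|^2$.*

ii. *For $m\le k<n$, the difference $S_{m,n}-S_{m,k}-S_{k+1,n}$ is nonnegative. If $k\ge m+q$, it is at most $C\sum_{t=k-q}^{k-1}|X_t|^2$.*

iii. *For fixed regimes, $\sqrt{S_{m,n}}$ is a $C$-Lipschitz function of $(X_{m-1},\dots,X_{n-1})$ in the Euclidean norm.*

iv. *$L_n=S_n+O(n+\sqrt{nS_n})$ and $L_n^*=S_n^*+O(n+\sqrt{nS_n^*})$. Moreover, $0\le S_n^*-S_n\le C\sum_{t=n-q}^{n-1}|X_t|^2$ for $n>q$.*

*Proof.* Every pair costs at most $C|X_{t-1}|^2$ at time $t$. Restricting a walk gives the lower bounds in (i) and (ii). By Lemma 3.2, every pair has a predecessor, and a walk can be redirected to any pair by changing its last $q$ entries. This gives the upper bounds in (i) and (ii), and the bound on $S_n^*-S_n$. Part (iii) holds because $\sqrt{S_{m,n}}$ is a minimum of uniformly bounded seminorms.

For (iv), the condition on $e_1$ in (3) can be met by changing the first $q$ pairs, at a cost bounded independently of $n$. Also,
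$$Y_t-\mu_{h,t}=(\mathbf a_{Z_t}-\mathbf a_h)X_{t-1}+(a_{0,Z_t}-a_{0,h}+\sigma_{Z_t}\varepsilon_t).$$
So the square roots of the two costs of any walk differ by at most $C(\sum_{t\le n}(1+\varepsilon_t^2))^{1/2}=O(\sqrt n)$. Now apply Theorem 3.1. ∎

For a regime path $z=(z_1,\dots,z_m)$, let $S(z,x)$ be the value of $S_m$ when $Z_t=z_t$ and $X_t$ is replaced by the noise-free trajectory $A_{z_t}\cdots A_{z_1}x$. We use the following separation condition.

**(S)** For every $h$ and every $x\ne0$, some path $z$ with $\mathbb P_h(Z_1=z_1,\dots,Z_m=z_m)>0$ has $S(z,x)>0$.

For $p=1$, condition (S) holds if the slopes $a_{1,h}$ are distinct, since every pair contains a wrong regime. Remark 3.3 shows that it is generic for every $p$.

**Theorem 3.2.** *Assume (A) and (B). Almost surely:*

i. *If $r<1$, then $0<\liminf L_n/n\le\limsup L_n/n<\infty$. The same holds for $L_n^*$.*

ii. *If $r\ge1$ and (S) holds, then $L_n/n\to\infty$ and $L_n^*/n\to\infty$.*

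iii. *If $p=1$, the slopes are nonzero and (S) fails, then $\limsup L_n/n<\infty$, whatever the value of $r$.*

*In particular, under (S), forgetting is faster than every exponential if and only if the model is not second-order stable.*

*Proof.* (i) Since $\mathbb E\|\Pi_k\|^2$ decays geometrically, iterating (1) gives a stationary ergodic solution $X^{\rm st}$ in $L^2$. Also $X_t-X_t^{\rm st}=\Pi_t(X_0-X_0^{\rm st})\to0$ almost surely. Hence $\sum_{t\le n}|X_t|^2=O(n)$, and Lemma 3.3 gives the upper bounds on $L_n$ and $L_n^*$.

The lower bounds follow from the usual contraction argument. Divide time into blocks of $q$ steps. For a large constant $M$, eventually at least half of the blocks involve only states with $|X_t|\le M$. On such a block, the product of the matrices $G_tP$ has entries in a fixed interval $[c,C]$. By Birkhoff's theorem [5], it contracts Hilbert's projective metric by a fixed factor less than one. The other blocks do not expand this metric. Thus $D_n\le e^{-cn}$ eventually. Finally, $D_n^*\le C(1+|X_n|)D_n$ and $|X_n|=O(\sqrt n)$.

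(ii) By Lemma 3.3(iv), it suffices to prove that $S_n/n\to\infty$.

The function $S(z,x)$ is continuous and homogeneous of degree two in $x$, and it does not decrease when $z$ is extended. By (S) and compactness of the unit sphere, there is a length $\ell$ such that, for every $(h,x)$, some possible path of length $\ell$ has $S(z,x)\ge c|x|^2$. With probability at least $c$, the chain follows this path and the $\ell$ noises lie in $[-1,1]$. By Lemma 3.3(iii), for all $M>0$,
$$\mathbb E[S_{t+1,t+\ell}\wedge M\mid\mathcal G_t]\ge c\,(|X_t|^2\wedge M)-C, \tag{7}$$
where $c$ and $C$ do not depend on $M$.

Fix $m>q$ and put $u=t-mp\ge0$. Given $\mathcal H_u$, the vector $X_t$ is Gaussian. Let $\zeta$ be its centered part. Any $p$ consecutive noises enter the state through one of finitely many invertible triangular matrices. Therefore
$$\mathbb E[|\zeta|^2\mid\mathcal H_u]\ge c\sum_{j=1}^m\|\Pi_{u+jp,t}\|^2 .$$
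For every $k$ we have $\max_h\mathbb E_h\|\Pi_k\|^2\ge r^k\ge1$. For $j\ge q$, the entries of $P^{jp}$ are at least the smallest entry of $P^q$. It follows that $\mathbb E[|\zeta|^2\mid\mathcal G_u]\ge c(m-q)$.

By Anderson's inequality [2], translating a centered Gaussian vector makes its norm stochastically larger. So
$$\mathbb E[|X_t|^2\wedge M\mid\mathcal G_u]\ge\mathbb E[|\zeta|^2\wedge M\mid\mathcal G_u].$$
The right side depends only on $Z_u$, $m$ and $M$. Given any $B$, we can therefore choose $m$, and then $M$, so that (7) yields
$$\mathbb E[S_{t+1,t+\ell}\wedge M\mid\mathcal G_{t-mp}]\ge B\qquad\text{for all }t\ge mp.$$

Apply the martingale strong law along each residue class modulo $mp+\ell$. It gives $\liminf n^{-1}\sum_{t=0}^{n-\ell}S_{t+1,t+\ell}\ge B$. By Lemma 3.3(ii), this sum is at most $\ell S_n$. Since $B$ is arbitrary, $S_n/n\to\infty$.

(iii) Suppose (S) fails at $(h,x)$. The noise-free trajectory never vanishes. So every possible path from $h$ admits a walk in which both members of $e_t$ have the slope of $z_t$, for every $t$. If $\tau$ is the first visit to $h$, then $S_{\tau+1,n}=0$ for all $n$. By Lemma 3.3(i), $S_n$ is bounded in $n$, and so $L_n=O(n)$. ∎

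### 3.3 Limit laws

We next consider strictly stationary models that are not second-order stable, so that $\gamma<0$ and $r\ge1$. We use one more condition.

**(I)** All entries of $P$ are positive and all $A_h$ are invertible. If $p=1$, the numbers $\log|a_{1,h}|$ do not all lie in a lattice $d\mathbb Z$. If $p\ge2$, the semigroup generated by the $A_h$ preserves no finite union of proper nonzero subspaces, and it contains a matrix with a unique, simple eigenvalue of largest modulus.

The function $\log r(s)$ is finite and convex. Since $\gamma<0$, some $k$ satisfies $\max_h\mathbb E_h\log\|\Pi_k\|<0$, and so $r(s)<1$ for small $s>0$. Hence there is a unique $\kappa\in(0,2]$ with $r(\kappa)=1$, and $r(s)<1$ exactly for $0<s<\kappa$. We have $\kappa=2$ if and only if $r=1$.

We need the following form of the Kesten–Goldie theorem [15, 11], due to Guivarc'h and Le Page [12, Theorem C].

> Let $x\mapsto M_nx+N_n$ be i.i.d. invertible affine maps of $\mathbb R^p$ with no common fixed point and with negative Lyapunov exponent. Suppose that the semigroup generated by the support of $M_1$ has the property in (I). Suppose that $k(s)=\lim_n(\mathbb E\|M_n\cdots M_1\|^s)^{1/n}$ is finite for some $s>\kappa$, and that $k(\kappa)=1$. Suppose also that $\mathbb E|N_1|^{\kappa+\delta}$ and $\mathbb E[\|M_1\|^\kappa(\|M_1\|\vee\|M_1^{-1}\|)^\delta]$ are finite for some $\delta>0$. Then the stationary solution $X$ satisfies $y^\kappa\mathbb E\varphi(X/y)\to\int\varphi\,d\nu_0<\infty$ as $y\to\infty$, for every bounded continuous $\varphi$ vanishing near $0$. Here $\nu_0$ is a nonzero measure on $\mathbb R^p\setminus\{0\}$, homogeneous of degree $-\kappa$.

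The next lemma transfers this result to (1) by regeneration. For scalar recursions with Markov coefficients, see also [8, 19].

**Lemma 3.4.** *Assume (I), $\gamma<0$ and $r\ge1$. There is a nonzero measure $\nu$ on $\{1,\dots,K\}\times(\mathbb R^p\setminus\{0\})$, homogeneous of degree $-\kappa$ in $x$, such that the stationary solution of (1) satisfies*
$$y^\kappa\,\mathbb E\varphi(Z_0,X_0/y)\to\int\varphi\,d\nu<\infty$$
*for every bounded continuous $\varphi$ vanishing near $x=0$. If $(h,x)$ is in the support of $\nu$, then so is $(j,A_jx)$ for every $j$.*

*Proof.* Let $\beta=\frac12\min\pi_{ij}$. Generate the chain as follows. At each time, independently of the past, a renewal occurs with probability $K\beta$, and the regime is then drawn uniformly. Otherwise it is drawn with probabilities $(\pi_{ij}-\beta)/(1-K\beta)$.

Cut time into blocks that start at renewals. The affine maps $(M_n,N_n)$ induced by the blocks are i.i.d. Every product of the $A_h$ is a possible value of $M_1$, and the Gaussian noise excludes a common fixed point.

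A block has regimes $z_1,\dots,z_m$ with probability
$$\beta\prod_{t<m}(\pi_{z_tz_{t+1}}-\beta)\le C(1-\beta)^m\,\mathbb P(Z_1=z_1,\dots,Z_m=z_m).$$
Choose $s_0>\kappa$ with $(1-\beta)r(s_0)<1$. Summing over the block length $\tau$ gives
$$\mathbb E\big[e^{\delta\tau}(1+\|M_1\|^{s_0}+|N_1|^{s_0})\big]<\infty$$
for some $\delta>0$. Since $\|M_1^{\pm1}\|\le e^{C\tau}$, the moment conditions of the quoted theorem hold.

For $0<s\le s_0$,
$$\sum_{n\ge1}\mathbb E\|M_n\cdots M_1\|^s=K\beta\sum_{m\ge1}\mathbb E[\|\Pi_m\|^s\mid\text{renewal at time }1].$$
A submultiplicative sequence is summable exactly when its growth rate is less than one. Hence $k(s)<1$ if and only if $s<\kappa$. By continuity $k(\kappa)=1$, and by Jensen's inequality the Lyapunov exponent is negative. So the quoted theorem applies.

In the stationary model, write $X_0=MX+N$, where $X$ is the state just before the last renewal up to time $0$. Then $X$ has the stationary law of the block recursion and is independent of $(Z_0,M,N)$. Block lengths are geometric, so $(M,N)$ has the law of $(M_1,N_1)$. Condition on $(Z_0,M,N)$ and use the dominating function $C(\|M\|^\kappa+|N|^\kappa)$. This gives the stated limit, with
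$$\int\varphi\,d\nu=\mathbb E\int\varphi(Z_0,Mx)\,\nu_0(dx).$$
The measure $\nu$ is nonzero because $M$ is invertible.

Finally, let $B$ be a small closed ball centered at $A_jx$. For a small enough open ball $B_0$ centered at $x$, and for all large $y$,
$$\mathbb P(Z_1=j,\ X_1/y\in B)\ge\pi_{hj}\,\mathbb P(|\varepsilon_1|\le1)\,\mathbb P(Z_0=h,\ X_0/y\in B_0).$$
Stationarity and the portmanteau theorem give the assertion about the support. ∎

Let $R_j(x)$ and $\bar R_j(x)$ be the values of $S_{1,j}$ and $S_{2,j}$ when each $X_t$ is replaced by $\Pi_tx$. They increase with $j$ to limits $R(x)$ and $\bar R(x)$.

For $j>q+1$, put $\Delta_j=\sum_{t\ge j-q}\|\Pi_t\|^2$. Since $\gamma<0$, $\Delta_j\to0$ almost surely. By Lemma 3.3(i) and (ii),
$$0\le R-\bar R\le C|x|^2,\qquad |R-R_j|+|\bar R-\bar R_j|\le C|x|^2\Delta_j. \tag{8}$$
So $R$ and $\bar R$ are finite, continuous and homogeneous of degree two. Define
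$$\psi(h,x)=\mathbb E_h\big[e^{-\bar R(x)}-e^{-R(x)}\big],\qquad\psi_0(h,x)=|x|^{-2}\,\mathbb E_h[R(x)-\bar R(x)].$$
Both functions are continuous and nonnegative, with $\psi\le1\wedge C|x|^2$ and $\psi_0\le C$.

**Theorem 3.3.** *Assume (A), (B), (S), (I) and $\gamma<0$.*

i. *If $r>1$, then $L_n/n^{2/\kappa}$ converges in distribution to the positive stable law with Laplace transform $\exp(-\theta\lambda^{\kappa/2})$, where $\theta=\int\psi\,d\nu$.*

ii. *If $r=1$, then $L_n/(n\log n)\to\theta$ in probability, where $\theta=\int_{|x|>1}\psi_0\,d\nu$.*

*In both cases $0<\theta<\infty$, and $L_n^*$ has the same limit. The limit does not depend on $X_0$, $\rho$ or $\tilde\rho$.*

*Proof.* Let $c_n=n^{2/\kappa}$ in case (i) and $c_n=n\log n$ in case (ii). Since $n=o(c_n)$ and $(X_t)$ is tight, Lemma 3.3(iv) reduces both claims to the corresponding limit for $S_n/c_n$. By Lemma 3.3(iii) and $\sum_t\|\Pi_t\|^2<\infty$, changing $X_0$ changes $\sqrt{S_n}$ by an amount bounded in $n$. We may therefore assume stationarity.

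Put
$$f_s(k)=\mathbb Ee^{-sS_k},\qquad J(s)=\mathbb E[1\wedge s|X_0|^2],\qquad b(s)=\mathbb E\psi(Z_0,\sqrt sX_0).$$
By Lemma 3.4, as $s\to0$, $J(s)$ is of order $s^{\kappa/2}$ if $\kappa<2$ and of order $s\log(1/s)$ if $\kappa=2$. By stationarity and Lemma 3.3(i),
$$0\le f_s(k-1)-f_s(k)=\mathbb E[e^{-sS_{2,k}}-e^{-sS_{1,k}}]\le CJ(s). \tag{9}$$
We turn (9) into an approximate recursion. Differences of consecutive transforms are used for additive functionals in [4]. Here $S_k$ is not additive, and Lemma 3.3 takes the place of additivity.

*Step 1: dependence on the starting point.* There is a bounded, continuous, nondecreasing function $\omega$ with $\omega(0)=0$ such that
$$\sup_k|\mathbb E_{h,x}e^{-sS_k}-f_s(k)|\le\omega\big(\sqrt s(1+|x|)\big). \tag{10}$$

To see this, couple a copy started at $(h,x)$ with a stationary copy. Use the same noises, and let the regime chains agree from a finite meeting time on. Apply Lemma 3.3(i) before that time and Lemma 3.3(iii) after it. The two values of $\sqrt{S_k}$ differ by at most $(1+|x|)W$, where $W$ is almost surely finite and does not depend on $x$ or $k$. Since $y\mapsto e^{-y^2}$ is 1-Lipschitz, we can take $\omega(y)=\max_h\mathbb E_h[1\wedge yW]$.

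*Step 2: a large starting point.* Fix $M\ge1$ and $\eta>0$. We claim that there are $y_0,k_0$ such that
$$\Big|\mathbb E_{h,x}[e^{-sS_{2,k}}-e^{-sS_{1,k}}]-f_s(k)\psi(h,\sqrt sx)\Big|\le\eta s|x|^2 \tag{11}$$
whenever $|x|\ge y_0$, $s|x|^2\le M$ and $k\ge k_0$.

Write $X_t=\Pi_tx+X_t^0$, where $X^0$ starts at zero. Take $k>j>q+1$ and $|x|\ge1$. Put $U=S_{1,k}-S_{j+1,k}$ and $\bar U=S_{2,k}-S_{j+1,k}$. By Lemma 3.3(ii) and (iii),
$$|U-R_j(x)|+|\bar U-\bar R_j(x)|\le C|x|^2\Delta_j+|x|V_j,$$
where $V_j$ is almost surely finite and does not depend on $x$ or $k$.

The variable inside the expectation in (11) equals $e^{-sS_{j+1,k}}(e^{-s\bar U}-e^{-sU})$. The factor in parentheses lies in $[0,Cs|x|^2]$, and so does $e^{-s\bar R_j}-e^{-sR_j}$. We make four replacements.

1. Replace $(\bar U,U)$ by $(\bar R_j,R_j)$, which is $\mathcal G_j$-measurable.
2. Condition on $\mathcal G_j$, and use (10) to replace $e^{-sS_{j+1,k}}$ by $f_s(k-j)$.
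3. Use (9) to replace $f_s(k-j)$ by $f_s(k)$.
4. Use (8) to replace $(\bar R_j,R_j)$ by $(\bar R,R)$.

The total error is at most $Cs|x|^2$ times
$$\mathbb E_h\big[1\wedge(\Delta_j+V_j/|x|)\big]+\mathbb E_h\,\omega\big(\sqrt M\|\Pi_j\|+\sqrt s(1+|X_j^0|)\big)+jJ(s).$$
Choose $j$ large, and then $y_0$ large. Since $s\le M/y_0^2$, dominated convergence makes this expression as small as we wish. This proves (11).

*Step 3: the recursion.* Integrate the difference in (11) against the stationary law, over three regions.

- The region $|x|<y_0$ contributes at most $Csy_0^2=o(J(s))$.
- The region $s|x|^2>M$ contributes at most $CM^{-\kappa/2}J(s)$.
- The remaining region contributes at most $\eta MJ(s)$.

Choose $M$ large and then $\eta$ small. For any $\eta'>0$ we obtain a $k_0$ such that, for all small $s$ and all $k\ge k_0$,
$$|f_s(k-1)-(1+b(s))f_s(k)|\le\eta'J(s).$$
Iteration gives
$$|f_s(n)-(1+b(s))^{-(n-k_0)}f_s(k_0)|\le\eta'nJ(s).$$
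Take $s=\lambda/c_n$. Then $nJ(s)$ is bounded, $0\le b(s)\le CJ(s)$, and $f_s(k_0)\to1$. Hence
$$\mathbb Ee^{-\lambda S_n/c_n}=\exp\{-nb(\lambda/c_n)\}+o(1). \tag{12}$$

Suppose $\kappa<2$. The part of $b(s)$ coming from $\sqrt s|X_0|\le\delta$ is at most $C\delta^{2-\kappa}s^{\kappa/2}$. Lemma 3.4 therefore gives $b(s)/s^{\kappa/2}\to\int\psi\,d\nu<\infty$.

Suppose $\kappa=2$. By (8) and dominated convergence, $\psi(h,x)/|x|^2-\psi_0(h,x)\to0$ as $x\to0$. By Lemma 3.4, the function $H(y)=\mathbb E[\psi_0(Z_0,X_0);|X_0|>y]$ satisfies $y^2H(y)\to\theta$. Since $\mathbb P(\sqrt s|X_0|>\delta)=o(J(s))$ for each $\delta>0$,
$$b(s)=s\int_0^{s^{-1/2}}2yH(y)\,dy+o(J(s))=(\theta+o(1))\,s\log(1/s).$$

In both cases (12) gives the stated limit.

*Step 4: positivity.* Suppose $\theta=0$. By continuity and homogeneity, $R(x)=\bar R(x)$ holds $\mathbb P_h$-almost surely at each point $(h,x)$ of the support of $\nu$. Now $\bar R(x)$ is $R(A_{Z_1}x)$ computed from the shifted chain, and $(Z_1,A_{Z_1}x)$ is again in the support. Iterating gives $R(x)\le C|x|^2\sum_{t\ge n}\|\Pi_t\|^2$ for every $n$. Thus $R(x)=0$ almost surely under $\mathbb P_h$, which contradicts (S). ∎

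**Remark 3.3.** Conditions (S) and (I) hold for Lebesgue-almost every parameter. This is clear for $p=1$. For $p\ge2$, let $\chi_h(z)=z^p-a_{1,h}z^{p-1}-\dots-a_{p,h}$. Assume that $P>0$, that no $\chi_h$ vanishes at zero, and that no two $\chi_h$ share a root. Assume also that the roots of $\chi_1$ are multiplicatively independent, and likewise those of $\chi_2$. This excludes countably many proper algebraic sets.

Suppose (S) fails at $x\neq0$. Consider the constant path $1,1,\dots$. For each $t$, some $j\ne1$ has $(\mathbf a_1-\mathbf a_j)A_1^tx=0$. Let $x_i$ be the coordinates of $x$ in the eigenbasis $(z_i^{p-1},\dots,1)^\top$ of $A_1$. The equation then reads $\sum_ix_i\chi_j(z_i)z_i^t=0$. By van der Waerden's theorem, one $j$ works along an arithmetic progression of length $p$. Vandermonde's determinant gives $x=0$, a contradiction.

For (I), consider the complex Zariski closure of the semigroup, which is a group. By multiplicative independence, it contains every invertible matrix that is diagonal in the eigenbasis of $A_1$ or in that of $A_2$. The entries of the two change-of-basis matrices are values of Lagrange polynomials, and they are nonzero because $\chi_1$ and $\chi_2$ share no root. In the first basis, the Lie algebra thus contains all diagonal matrices and a spectral projection of $A_2$ with no zero entry. So it contains all matrices. Zariski density implies the property in (I); see [12, Section 1].

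For one lag we can also describe the nonstationary cases.

**Theorem 3.4.** *Assume (A) and (B). Let $p=1$, with distinct nonzero slopes, and put $V_t=\sum_{u=1}^t\log|a_{1,Z_u}|$.*

i. *If $\gamma>0$, then $n^{-1}\log L_n\to2\gamma$ almost surely.*

ii. *If $\gamma=0$ and $v^2=\lim n^{-1}\mathrm{Var}(V_n)>0$, then $n^{-1/2}\log L_n$ converges in distribution to $2v\max_{0\le t\le1}|B_t|$, where $B$ is a standard Brownian motion.*

*The same holds for $L_n^*$.*

*Proof.* Every pair contains a wrong slope. So both $S_n$ and $S_n^*$ lie between constant multiples of $\sum_{t<n}Y_t^2$. Since $\gamma\ge0$ implies $r\ge1$, the proof of Theorem 3.2(ii) and Lemma 3.3(iv) give $L_n/S_n\to1$ and $L_n^*/S_n^*\to1$.

Let $U_t=V_t-\min_{1\le u\le t}V_u$. Iterating (1) gives $|Y_t|=O(te^{U_t})$. Given $\mathcal H_0$, the variable $Y_t$ is normal with standard deviation at least $ce^{U_t}$. By the Borel–Cantelli lemma, $|Y_t|\ge t^{-2}e^{U_t}$ eventually. Hence
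$$\log L_n=2\max_{t<n}U_t+O(\log n),$$
and likewise for $L_n^*$. Part (i) follows from $V_t/t\to\gamma$. Part (ii) follows from the functional central limit theorem for finite Markov chains, together with Lévy's theorem that the process $B_t-\min_{u\le t}B_u$ has the law of $|B|$. ∎

## 4 Examples

Take $K=2$, $p=1$, slopes $1/2$ and $a\ge1$, and
$$P=\begin{pmatrix}3/4&1/4\\1/2&1/2\end{pmatrix}.$$
The intercepts and variances are arbitrary. Here $\gamma=\frac13\log(a/4)$, and the equation $r(\kappa)=1$ becomes
$$a^\kappa=\frac{4-3\cdot2^{-\kappa}}{2-2^{-\kappa}}.$$
As $a$ increases, the model passes through all five behaviors found above. In the third row we assume that $\log a/\log2$ is irrational.

| Slope $a$ | Process | Size of $L_n=-\log D_n$ |
|---|---|---|
| $1\le a<\sqrt{13/7}$ | stationary, finite variance | order $n$ |
| $a=\sqrt{13/7}$ | stationary, $\kappa=2$ | $\theta n\log n$ |
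| $\sqrt{13/7}<a<4$ | stationary, $\kappa<2$ | $n^{2/\kappa}$ times a stable variable |
| $a=4$ | $\gamma=0$ | $\log L_n$ of order $\sqrt n$ |
| $a>4$ | explosive | $\log L_n\sim\frac{2n}3\log(a/4)$ |

For instance, $a=5/3$ gives $\kappa=1$, and $L_n/n^2$ converges to a Lévy distribution.

Condition (S) cannot be dropped from Theorem 3.2(ii), even when the vectors $\mathbf a_h$ are distinct. Let $W_t$ be a second-order stable HM-MAR$(2,1)$ process with distinct slopes and invertible $P$, and put $Y_t=2Y_{t-1}+W_t$. Then $Y$ is an HM-MAR$(2,2)$ process with $r\ge4$. Its residuals, and therefore its weights, are those of $W$. So its forgetting is only exponential.

## 5 Summary and discussions

For a generic HM-MAR model, the number $r$ that decides second-order stability also decides whether the forecasts forget exponentially or faster. The effect cannot be seen in bounds that are uniform over the data, or in bounds on the mean error. Indeed, the observations stay bounded for $n$ steps with probability at least $c^n$. On that event the matrices $G_tP$ have bounded inverses under (B), so $\mathbb ED_n\ge e^{-Cn}$ for large $n$, whatever the value of $r$.

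Some cases are not covered. Theorem 3.1 excludes the coincidences ruled out by (A), where exact cancellation can occur. Theorem 3.3 excludes lattice slopes and transition matrices with zero entries. The nonstationary limit laws are proved only for one lag, although the threshold in Theorem 3.2 holds for every number of lags.
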